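# EEE Coalescing: A Short Proof of Corrected Energy–Delay Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frame coalescing lets an Energy Efficient Ethernet (EEE) interface sleep longer at the price of a larger delay. Herrería-Alonso et al. stated an upper bound on the average sleeping time, and hence a lower bound on energy, for a given average delay. That bound cannot be proved in its stated generality because it is false. Size-based coalescing with a large threshold violates it for Poisson traffic at every utilization above 1/2. Time-based coalescing violates it for suitable renewal traffic at every utilization.

This paper gives a short route to valid bounds in the same setting: a steady-state GI/G/1 link with finite variances and a coalescer that does not inspect the lengths of queued frames. One summation, Wald's identity and the Cauchy–Schwarz inequality give an explicit bound for all such links. The same summation leads to the original inequality, unchanged, for a class of traffic that includes Poisson arrivals at utilization up to 1/2. It also gives a Poisson bound for every utilization below 1, which size-based coalescing attains asymptotically as its threshold grows.

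## I. Introduction

An EEE interface saves energy by entering a low power idle (LPI) mode when its buffer is empty. Entering and leaving this mode is costly, so it pays to gather several frames before waking up. A time-based coalescer waits for a fixed time after the first arrival, and a size-based one waits for a fixed number of frames. In either case, longer sleep means longer delay.

Herrería-Alonso, Rodríguez-Pérez, Fernández-Veiga and López-García [1] asked how much energy any coalescer can save when the average delay is $\tau$. Their main result, [1, eq. (20)], bounds the average sleeping time in terms of $\tau$ and the first two moments of the traffic. Its derivation starts from a known delay formula and estimates a covariance and two moments of the empty period.

We do not prove that inequality at full strength, since it has counterexamples within its own model. Instead we prove the following, for steady-state GI/G/1 links with finite variances and coalescers that do not inspect the lengths of queued frames.

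- For all such traffic, the average sleeping time obeys two explicit bounds that use the same data as [1]. One has the form $2\tau+\text{constant}$.
- If the mean residual interarrival time is bounded, a bound of the same shape as the original holds. It implies the original when that residual time never exceeds the mean interarrival time and the utilization is at most half the squared coefficient of variation of the interarrival times.
- For Poisson traffic, the original holds for all coalescers if and only if the utilization is at most $1/2$. A linear bound holds at every utilization.

The simplification is to express delays from the end of a cycle rather than from its beginning. No prior delay formula and no covariance evaluation are then needed.

Section II discusses earlier work and Sect. III derives the basic identity. The bounds are proved in Sect. IV and the counterexamples are given in Sect. V. Sections VI and VII contain practical consequences and conclusions.

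## II. Related Work

### A. EEE Coalescing

Coalescing for EEE was proposed in [2], [3]. Open-loop rules that tune the timer or the threshold to a target delay were introduced in [1], where the bound studied here serves as their benchmark. We know of no earlier correction or alternative proof of that bound.

### B. Analytical Models

The delay formula used in [1] comes from [4]. It descends from Marshall's analysis of queues in which the first customer of a busy period suffers an added delay [5]. Controlling idle periods through a bound on the mean residual interarrival time, as we do in Sect. IV-B, is also Marshall's idea [5], [6]. Moments of delay and of busy periods are related directly in [7], and we claim no novelty for summation by parts as a tool.

For Poisson traffic, our formula (13) is known. It follows from the decomposition of Fuhrmann and Cooper [8], and Pan et al. derived it for EEE [9, Theorem 1]. Deducing from such a formula that a fixed batch size is best is the argument of Wei, Çetinkaya and Cline for clearing systems [10, Theorem 5.1].

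None of these results is assumed in our derivations. We use Wald's identities [11] and, only for the supplementary bound (10), Lorden's inequality [12].

## III. Energy Consumption and Delay Models

Frames are served in order of arrival. Interarrival and service times form two independent i.i.d. sequences, with means $a=1/\lambda$ and $b=1/\mu$ and finite variances $\sigma_I^2$ and $\sigma_S^2$. The utilization is $\rho=\lambda/\mu\in(0,1)$. A bar denotes expectation, and

$$
d=a-b,\qquad \sigma^2=\sigma_I^2+\sigma_S^2,\qquad \overline W_0=\frac{\sigma^2+d^2}{2d}. \tag{1}
$$

When the buffer empties, the interface takes a time $T_{\rm s}$ to fall asleep, stays in the LPI mode for a time $T_{\rm off}$, and takes a time $T_{\rm w}$ to wake up. It then transmits until the buffer is empty again, which completes a cycle.

Number the frames starting from the first one of a cycle. Frame $n$ has service time $S_n$ and queuing delay $W_n$, and the next frame arrives $I_n$ later. The differences $X_n=I_n-S_n$ have mean $d$ and variance $\sigma^2$. The first frame waits $W_{\rm f}=W_1$, and $W_{n+1}=W_n-X_n$ within the cycle. The last frame, $N$, is the first one with $X_N>W_N$. After it the buffer stays empty for a time $T_{\rm e}=X_N-W_N$.

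Between arrivals a coalescer learns only that time has passed, so we describe it by deadlines. If transmission has not begun when frame $n$ arrives, the coalescer chooses $D_n\in[0,\infty]$. Transmission begins $D_n$ later provided that $I_n>D_n$. The choice may depend on $I_1,\dots,I_{n-1}$ and on the earlier history, including private randomness. That history is independent of $(I_n,S_n)_{n\ge1}$. The transition times only restrict which deadlines are feasible.

This description covers all the static and dynamic coalescers of [1]. As there, the lengths of the queued frames are not used. By steady state we mean that successive cycles are stationary and ergodic, with $\overline N<\infty$. The average delay is then $\overline W=\mathrm E\big[\sum_{n\le N}W_n\big]/\overline N$.

We use Wald's identities in the following form. Let $K$ be a stopping time, and let each $Y_n$ be revealed at step $n$ and independent of everything revealed before. Then
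$$\mathrm E\sum_{n\le K}Y_n=\mathrm E\sum_{n\le K}\overline{Y_n}$$
whenever $\mathrm E\sum_{n\le K}\overline{|Y_n|}<\infty$. If the $Y_n$ have mean zero, then also
$$\mathrm E\Big(\sum_{n\le K}Y_n\Big)^2=\mathrm E\sum_{n\le K}\overline{Y_n^2}$$
whenever the right side is finite. The index $N$ is a stopping time when step $n$ reveals $(I_n,S_n)$.

### A. Energy Consumption

Let $\ell$ be the average time per cycle without transmission. Since $W_{\rm f}+T_{\rm e}=\sum_{n\le N}X_n$, stationarity and Wald's identity give

$$
\ell:=\overline T_{\rm off}+T_{\rm s}+T_{\rm w}=\overline W_{\rm f}+\overline T_{\rm e}=d\,\overline N. \tag{2}
$$

A cycle lasts $a\overline N=\ell/(1-\rho)$ on average. If the normalized power is $\varphi_{\rm off}<1$ in the LPI mode and $1$ otherwise, the normalized energy consumption is

$$
\varphi=1-(1-\varphi_{\rm off})(1-\rho)\Big(1-\frac{T_{\rm s}+T_{\rm w}}{\ell}\Big). \tag{3}
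$$

Substituting any upper bound for $\ell$ in (3) gives a lower bound for $\varphi$.

### B. Average Queuing Delay

Running the recursion backwards from the end of the cycle gives $W_n=X_n+\dots+X_N-T_{\rm e}$. Therefore

$$
\sum_{n\le N}W_n=\sum_{n\le N}nX_n-NT_{\rm e}. \tag{4}
$$

Also, $0<T_{\rm e}\le X_N$, so

$$
\overline{T_{\rm e}^2}\le \mathrm E\sum_{n\le N}X_n^2=(\sigma^2+d^2)\overline N=2\ell\,\overline W_0. \tag{5}
$$

If $\overline{N^2}<\infty$, Wald's identity with $Y_n=nX_n$ turns (4) into the identity behind all our bounds:

$$
\overline N\;\overline W=\frac d2\big(\overline{N^2}+\overline N\big)-\mathrm E[NT_{\rm e}]. \tag{6}
$$

The condition $\overline{N^2}<\infty$ is automatic when $\overline W<\infty$. Indeed, for $K=\min(N,k)$ the same summation gives $\sum_{n\le K}W_n\ge\sum_{n\le K}nX_n-KT_{\rm e}$. Hence
$$\frac d2\,\overline{K^2}\le \overline N\,\overline W+\Big(\overline{K^2}\;\overline{T_{\rm e}^2}\Big)^{1/2},$$
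and by (5) this bounds $\overline{K^2}$ uniformly in $k$.

## IV. Lower Bounds for Energy Consumption Given a Target Average Delay

In our notation, the claim of [1, eq. (20)] is that $\overline W=\tau$ implies

$$
\ell<A+\sqrt{A^2+2\sigma^2+d^2},\qquad A=\tau-\overline W_0+\lambda\sigma_I^2+d. \tag{7}
$$

Its derivation infers $\overline T_{\rm e}<d$ from $T_{\rm e}=I_N-S_N-W_N$. This treats $I_N$ as a typical interarrival time, although it is selected for being long enough to end the cycle. With Poisson traffic, for example, $\overline T_{\rm e}=a>d$.

In the rest of this section the coalescer is any one allowed in Sect. III with $\overline W\le\tau<\infty$.

### A. General Traffic

Put $q=\overline{N^2}/\overline N$. Wald's identity gives $\mathrm E(X_N-d)^2\le\mathrm E\sum_{n\le N}(X_n-d)^2=\sigma^2\overline N$. By $T_{\rm e}\le X_N$ and the Cauchy–Schwarz inequality,

$$
\mathrm E[NT_{\rm e}]\le d\overline N+\mathrm E[N(X_N-d)]\le\overline N\,(d+\sigma\sqrt q).
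$$

Thus (6) gives $2\tau\ge dq-d-2\sigma\sqrt q$, that is,
$$\big(\sqrt{dq}-\sigma/\sqrt d\,\big)^2\le2(\tau+\overline W_0).$$
Since $\ell=d\overline N\le dq$, we conclude that, **for all traffic in the model,**

$$
\boxed{\ \ell\le\Big(\sqrt{2(\tau+\overline W_0)}+\sigma/\sqrt d\Big)^2.\ } \tag{8}
$$

Together with (3), this completes the proof of a lower bound on energy under the hypotheses of [1]. For deterministic traffic it is attained by any timer with $W_{\rm f}=kd$ and $k$ an integer, since then $\overline W=kd/2$ and $\ell=(k+1)d$.

For large $\tau$, the right side of (8) is $2\tau+O(\sqrt\tau)$, whereas that of (7) is $2\tau+O(1)$. The latter order can be recovered for all traffic. Multiply (6) by $2d$ and complete the square:

$$
2\ell\,\overline W=\mathrm E(dN-T_{\rm e})^2-\overline{T_{\rm e}^2}+d\ell. \tag{9}
$$

The first term on the right is at least $(\ell-\overline T_{\rm e})^2$, so (5) gives $\ell\le2\tau+2\overline W_0+2\overline T_{\rm e}$.

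To bound $\overline T_{\rm e}$ we use Lorden's inequality [12]. It states that a random walk from $0$ with i.i.d. steps $Y$, $\overline Y>0$, overshoots a level $t\ge0$ by at most $\overline{Y^2}/\overline Y$ on average when it first exceeds that level.

Let $M=\min\{n:I_n>D_n\}\le N$ be the number of frames queued when transmission begins. Condition on the first $M$ steps. If $N>M$, then $T_{\rm e}$ is the overshoot of $W_{M+1}$ by the walk with steps $X_{M+1},X_{M+2},\dots$, so its conditional mean is at most $2\overline W_0$. If $N=M$, then
$$T_{\rm e}\le\sum_{m\ge1}(I_m-S_1-\dots-S_m)^+.$$
Lorden's inequality and Wald's identity for the service times give $\sum_{m\ge1}\Pr(S_1+\dots+S_m\le t)\le\mu t+\mu^2\sigma_S^2$. Adding the two cases,

$$
\overline T_{\rm e}\le2\overline W_0+\int_0^\infty\Pr(I_1>t)\,(\mu t+\mu^2\sigma_S^2)\,\mathrm dt.
$$

Hence, **for all traffic in the model,**

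$$
\boxed{\ \ell\le2\tau+6\overline W_0+\mu(a^2+\sigma_I^2)+2a\mu^2\sigma_S^2.\ } \tag{10}
$$

The constant has not been optimized, and (10) is not used below.

### B. Traffic with Bounded Mean Residual Life

Let $G=I_M-D_M$ be the time from the start of transmission to the next arrival, so that $I_1+\dots+I_M=W_{\rm f}+G$.

Condition on the earlier history, on $M$ and on $I_1,\dots,I_M$. This fixes $W_{\rm f}$ and $G$, the $X_n$ remain independent, and $N\ge M$ remains a stopping time. For $n\le M$, $X_n$ now has mean $I_n-b$ and variance $\sigma_S^2$. For $n>M$, it still has mean $d$ and variance $\sigma^2$. The sum up to $N$ of the conditionally centered steps is therefore

$$
(W_{\rm f}+T_{\rm e})-(W_{\rm f}+G-bM)-d(N-M)=(aM-G)-(dN-T_{\rm e}).
$$

By Wald's identities, this sum has conditional mean zero, and its unconditional second moment is $\sigma^2\overline N-\sigma_I^2\overline M$. Consequently $\mathrm E(aM-G)=\ell-\overline T_{\rm e}$ and
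$$\mathrm E(dN-T_{\rm e})^2=\mathrm E(aM-G)^2+\sigma^2\overline N-\sigma_I^2\overline M.$$
Since $\sigma^2\overline N+d\ell=2\ell\,\overline W_0$, identity (9) becomes

$$
2\ell\,(\overline W-\overline W_0)=\mathrm E(aM-G)^2-\overline{T_{\rm e}^2}-\sigma_I^2\overline M. \tag{11}
$$

Each of $M$ and $N$ is the first $n$ at which $I_n$ exceeds a level determined before $I_n$ is revealed, if we reveal $S_n$ first. For $M$ the level is $D_n$. For $N$ it is $D_n+S_1+\dots+S_n$ when $M\ge n$, and $W_n+S_n$ otherwise. The corresponding excesses are $G$ and $T_{\rm e}$. Thus the law of $T_{\rm e}$, and the law of $G$ given $M$, are mixtures of the residual laws of $I_1-t$ given $I_1>t$.

Now assume that $\mathrm E[I_1-t\mid I_1>t]\le r$ for every $t\ge0$ with $\Pr(I_1>t)>0$. Then $\overline G\le r$, $\overline T_{\rm e}\le r$, and

$$
\overline{T_{\rm e}^2}=2\int_0^\infty\mathrm E(T_{\rm e}-t)^+\,\mathrm dt\le2r\int_0^\infty\Pr(T_{\rm e}>t)\,\mathrm dt=2r\overline T_{\rm e}.
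$$

Also $\overline M=\lambda(\ell-\overline T_{\rm e}+\overline G)\le\lambda(\ell+r)$. Jensen's inequality in (11) gives

$$
\begin{aligned}
2\ell(\tau-\overline W_0)&\ge(\ell-\overline T_{\rm e})^2-2r\overline T_{\rm e}-\lambda\sigma_I^2(\ell+r)\\
&\ge\ell^2-2r\ell-r^2-\lambda\sigma_I^2(\ell+r).
\end{aligned}
$$

Solving for $\ell$, we find that, **when the mean residual interarrival time is at most $r$,**

$$
\boxed{\ \ell\le B+\sqrt{B^2+r^2+\lambda\sigma_I^2r},\qquad B=\tau-\overline W_0+\tfrac12\lambda\sigma_I^2+r.\ } \tag{12}
$$

Suppose that $r=a$ is admissible and that $\rho\le\lambda^2\sigma_I^2/2$, that is, $2ab\le\sigma_I^2$. Then $A-B=\lambda\sigma_I^2/2-b\ge0$. Moreover $a^2-d^2<2ab\le\sigma_I^2$, so
$$r^2+\lambda\sigma_I^2r=a^2+\sigma_I^2<2\sigma^2+d^2.$$
The function $x+\sqrt{x^2+c}$ is strictly increasing in both $x$ and $c>0$. Hence **the original inequality (7) holds whenever the mean residual interarrival time is at most $1/\lambda$ and $\rho\le\lambda^2\sigma_I^2/2$.** This includes Poisson traffic with $\rho\le1/2$.

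### C. Poisson Traffic

Here $\sigma_I=a$, both $G$ and $T_{\rm e}$ are exponential with mean $a$, and $G$ is independent of $M$. Thus $\ell=a\overline M$, and the right side of (11) equals $a^2(\overline{M^2}-3\overline M)$. Writing $\sigma_M^2$ for the variance of $M$ and dividing by $\ell$, we get

$$
\ell=2(\overline W-\overline W_0)+3a-a\,\sigma_M^2/\overline M. \tag{13}
$$

Therefore, **for Poisson traffic at any utilization $\rho<1$,**

$$
\boxed{\ \ell\le2(\tau-\overline W_0)+3/\lambda.\ } \tag{14}
$$

## V. Evaluation

We now test (7) on the two standard coalescers, taking $\tau=\overline W$. Because $\ell>0$, inequality (7) is equivalent to

$$
\ell(\ell-2A)<2\sigma^2+d^2. \tag{15}
$$

### A. Time-based Coalescing with Frame Trains

Fix any $\rho\in(0,1)$ and any $\tau>T_{\rm s}+T_{\rm w}$, and choose $h\ge(\tau+2d)/\rho$. Let every service time equal $b$. Let $I_n=b+h$ with probability $d/h$, and $I_n=b$ otherwise. The traffic consists of trains of back-to-back frames separated by gaps of length $h$. It has mean interarrival time $a$, with $\sigma^2=\sigma_I^2=d(h-d)$ and $\overline W_0=h/2$.

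Set the timer to $\tau-T_{\rm w}$. Since $h>\tau$, each cycle serves exactly one train. Every frame waits exactly $\tau$, and $\ell=h$. Here $A=\tau+(\frac12-\rho)h+\rho d$, so

$$
\ell(\ell-2A)=2h(\rho h-\tau-\rho d)\ge2hd>2hd-d^2=2\sigma^2+d^2.
$$

Thus **(7) has counterexamples at every utilization.** In this family $\ell=2\overline W_0$ is arbitrarily large while $\tau$, $\lambda$ and $\mu$ stay fixed. Any bound based only on two moments must therefore grow with $\overline W_0$ along the family, as (8) and (10) do.

### B. Size-based Coalescing with Poisson Traffic

For Poisson traffic, $A=\tau-\overline W_0+(2-\rho)a$. By (13) and $\ell=a\overline M$, condition (15) reads

$$
(2\rho-1)\overline M-\sigma_M^2<2+2\lambda^2\sigma_S^2+(1-\rho)^2. \tag{16}
$$

With a threshold of $Q_{\rm w}$ frames, $M=\max(Q_{\rm w},K_{\rm s})+K_{\rm w}$. Here $K_{\rm s}$ and $K_{\rm w}$ count the arrivals during the two transitions. They are independent Poisson variables with means $\lambda T_{\rm s}$ and $\lambda T_{\rm w}$.

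The cycles are i.i.d., and $N$ is the total number of frames in $M$ independent M/G/1 busy periods. Each of these counts has finite variance because $\rho<1$ and $\sigma_S^2<\infty$. So $\overline{N^2}<\infty$ and (13) applies.

Taking a maximum with a constant does not increase variance, so

$$
\overline M\ge Q_{\rm w},\qquad \sigma_M^2\le\lambda(T_{\rm s}+T_{\rm w}).
$$

If $\rho>1/2$, then (16) fails for all large $Q_{\rm w}$. Together with Sect. IV-B, this shows that **for Poisson traffic, (7) holds for all coalescers in the model if and only if $\rho\le1/2$.**

The same two estimates in (13) show that size-based coalescing falls short of (14) by at most $(T_{\rm s}+T_{\rm w})/Q_{\rm w}$. The constant $3/\lambda$ in (14) therefore cannot be lowered.

### C. Numerical Values

The table evaluates both examples from the formulas above. It uses the parameters of [1]: 1500-byte frames at 10 Gb/s ($b=1.2$ µs), $T_{\rm s}=2.88$ µs, $T_{\rm w}=4.48$ µs and $\varphi_{\rm off}=0.1$. Times are in microseconds.

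| Example | $\tau$ | Actual $\overline T_{\rm off}$ | Upper limit claimed by (7) | Actual $\varphi$ | Lower limit claimed by (7) |
|---|---|---|---|---|---|
| Trains, $\rho=0.5$, $h=120$ | 16 | 112.64 | 32.95 | 0.5776 | 0.6322 |
| Poisson, $\rho=0.8$, $Q_{\rm w}=40$ | 33.94 | 57.12 | 56.40 | 0.8405 | 0.8408 |

In the Poisson example, the corrected bound (14) gives $\overline T_{\rm off}\le57.23$ µs. The delay in that example can be checked independently with [9, eq. (34)], after subtracting the service time.

## VI. Recommendations

For Poisson traffic, (14) should replace (7) as the benchmark. For other renewal traffic in the model, one can take the smaller of (8) and (10), and also use (12) when a bound $r$ is available.

The preference of [1] for time-based coalescing remains justified for Poisson traffic. With a timer longer than $T_{\rm s}$, the variable $M-1$ is Poisson, so $\sigma_M^2=\overline M-1$. By (13) and (14), no coalescer in the model with the same average delay sleeps longer, on average, by as much as $1/\lambda$ per cycle.

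## VII. Conclusions

The energy–delay limit of [1] is false as stated. For steady-state GI/G/1 links with finite variances and coalescers that ignore the lengths of queued frames, a backward summation of the delays in a cycle gives short proofs of valid replacements. For Poisson traffic it recovers the original limit on exactly the range of utilizations where that limit holds for all such coalescers, and it gives an asymptotically attained bound at every utilization. We have not determined the best possible two-moment bound for general renewal traffic.
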